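# Joint Resolutions of Subset Selection: Exactly Optimal Private Estimation with a Bounded Number of Bits per Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete distribution estimation with shared randomness when each client reports $T$ items from an alphabet of size $v$, each under $\epsilon$-local differential privacy (LDP). Nam, Park, and Lee achieve the exactly optimal privacy-utility trade-off (PUT) for one item with $\log g$ bits, where $g=v/\gcd(v,k)$ and $k$ is the optimal subset size. We ask whether $T$ items must cost $T$ times as much as one. For resolutions in their sense, they must. For general mechanisms, we prove that at fixed $\epsilon$ the minimum cost of the whole batch is $(1+o(1))\log\log g+\Theta(T)$ bits as $g\to\infty$. Thus $o(\log\log g)$ items cost asymptotically as much as one, and a long batch needs a number of bits per item that is bounded independently of $v$. There is no loss in privacy or utility. The construction uses polynomial interpolation with positive weights.

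We also find the exact minimum rate when the excess loss is only required to vanish as $T\to\infty$. For large alphabets it is $\log\cosh(\epsilon/2)$ bits per item, less than half of what exact optimality requires.

## I. Introduction

Under local differential privacy (LDP), clients randomize their data before a server sees it, and the server pays for this in estimation error. For discrete distribution estimation, the best possible privacy-utility trade-off (PUT) is known with its exact constant. It is attained by subset selection (SS), which reports a random $k$-subset of the $v$ input symbols, with $k\approx v/(e^\epsilon+1)$ [2], [3].

An SS report is long, and several works shorten it while keeping the PUT. Without shared randomness, Park, Nam, and Lee [4] use block designs, Gentle [5] studies the necessity of such designs, and Pan [6] shows that about $2\log v$ bits always suffice. With shared randomness, Nam, Park, and Lee [1] partition the blocks into resolution classes. The shared randomness selects a class, and the client names a block in it. Baranyai's theorem then gives a cost of $\log g$ bits, where $g=v/\gcd(v,k)$, and no PUT-optimal resolution of a block design scheme costs less.

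Other schemes make the cost independent of $v$ by relaxing exactness. The scheme of [7] is order-optimal, and that of [8] approximates the utility of SS. The method of [9] simulates a mechanism exactly, with a privacy guarantee weakened by a factor greater than two. The best one-bit scheme was found in [10]. For a single RAPPOR report, Bang and Lee [11] show that the cost of exact simulation changes sharply when the privacy level must be preserved.

In this paper, we consider a client with $T$ items, such as $T$ attributes or one observation on each of $T$ days, and we ask a direct-sum question. Must the cost of exact optimality be paid again for every item? To our knowledge, this question has not been studied. We show that the part of the cost that grows with the alphabet is paid only once. If $k\nmid v$ and $\Lambda=\log\log g$, then the minimum cost $C_T$ over all PUT-optimal mechanisms satisfies

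$$(T-1)\log\frac vk+\Lambda-\log\Lambda\;\le\; C_T\;\le\; T\log\Big(\frac vk+c\Big)+\Lambda+c(\log\Lambda)^2$$

for an absolute constant $c$. For prime $v$ and fixed $\epsilon$, the $T\log v$ bits of [1] become $O(T+\log\log v)$ bits. No improvement of single-item schemes can give this, since the lower bound at $T=1$ shows that separate reports need $(1-o(1))T\log\log v$ bits.

The problem reduces to covering a $T$-dimensional grid evenly with few positively weighted boxes. We use the digits of a vector as the coefficients of a polynomial, as in Toom's multiplication algorithm [12]. We then interpolate all tensor factors together, an idea also used to show that tensor rank is not multiplicative [13]. Ordinary interpolation has negative coefficients, which cannot serve as probabilities. Our main step is an interpolation formula with positive weights. Savings over product constructions are also known for partitions of a grid into odd boxes [14]. The determinant argument in our lower bound is standard in the study of denominators of binary linear systems [15], [16].

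Section II gives the model, and Section III collects preliminary facts. Section IV reduces the problem to a covering problem, which Section V bounds from both sides. Section VI treats vanishing excess loss, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $[a:b]=\{a,\dots,b\}$, $\Delta_v$ for the probability simplex in $\mathbb R^v$, and $\mathbf 1$ for the all-ones vector. Logarithms are to base 2, except for $\ln$. The binary relative entropy is $D(\cdot\|\cdot)$. The tensor $f_1\otimes\cdots\otimes f_T$ is the function $x\mapsto\prod_t f_t(x_t)$.

### B. System model

Let $\mathcal X=[1:v]$ with $v\ge2$, and let $\epsilon>0$. Each of $n$ clients holds a batch $X=(X_1,\dots,X_T)\in\mathcal X^T$. The batches are i.i.d. from an unknown distribution $P$ with marginals $P_1,\dots,P_T$.

Each client shares with the server its own independent copy of $U\sim P_U$, which is independent of the data. It sends $Y\sim Q(\cdot|U,X)$. The alphabets of $U$ and $Y$ are finite, and $P_U$ has full support.

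**Definition 1.** The pair $(P_U,Q)$ is an **itemwise $\epsilon$-LDP mechanism** if

$$Q(y|u,x)\le e^\epsilon Q(y|u,x') \tag{1}$$

for all $u,y$ and all $x,x'\in\mathcal X^T$ that differ in one coordinate.

This is per-attribute privacy [17]. It is the guarantee obtained by running a mechanism of [1] on each item. From now on, "mechanism" refers to Definition 1.

The server estimates the marginals from the $n$ pairs $(U,Y)$. The **estimation loss** of a mechanism is

$$L(P_U,Q)=\liminf_{n\to\infty}\;n\,\inf_{\hat P}\,\sup_P\,\frac1T\sum_{t=1}^T\mathbb E\|\hat P_t-P_t\|_2^2 .$$

Let $\mathcal Y_u$ be the set of outputs that can occur when $U=u$. As in [1], the **communication cost** is

$$C(P_U,Q)=\sum_uP_U(u)\log|\mathcal Y_u| .$$

A mechanism is **PUT-optimal** if it minimizes $L$ for the given $(v,\epsilon,T)$. We denote the least cost of a PUT-optimal mechanism by $C_T=C_T(v,\epsilon)$.

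## III. Preliminaries

### A. Subset selection

For $j\in[1:v-1]$, put

$$L_{\rm SS}(j,\epsilon)=\frac{(v-1)^2(je^\epsilon+v-j)^2}{vj(v-j)(e^\epsilon-1)^2}.$$

Let $k$ minimize this expression, and let $L^*$ be the minimum. For each $v$, the minimizer is unique except at finitely many values of $\epsilon$ [1, Prop. 5]. **We assume throughout that $k$ is unique.** Only the lower bounds use this assumption.

Comparing $j$ with $v-j$ shows that $k\le v/2$. Also, $k\ge1$ is the floor or the ceiling of $v/(e^\epsilon+1)$ [1]. Hence

$$2\le v/k\le 2(e^\epsilon+1). \tag{2}$$

Let $p=k/v$ and $g=v/\gcd(v,k)$. Let $\mathcal Z\subset\{0,1\}^v$ be the set of vectors with $k$ ones, which we call **blocks**. The SS mechanism is

$$\tilde Q(z|x)=\binom vk^{-1}\frac{1+(e^\epsilon-1)z(x)}{1+(e^\epsilon-1)p},\qquad z\in\mathcal Z. \tag{3}$$

**Theorem 1** ([4]; see [1, Thm. 3]). *For any subset size $j\in[1:v-1]$, any $\epsilon>0$, and any $n$, SS has an unbiased estimator whose worst-case mean squared error is $L_{\rm SS}(j,\epsilon)/n$.*

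### B. Estimation loss and posteriors

Define

$$\Pi=\{\pi\in\Delta_v:\pi(a)\le e^\epsilon\pi(a')\text{ for all }a,a'\},\qquad \chi(\pi)=v\|\pi\|_2^2-1.$$

For $z\in\{0,1\}^v$, let $\pi^z\in\Pi$ be proportional to $\mathbf 1+(e^\epsilon-1)z$.

Given a mechanism, let $X$ be uniform on $\mathcal X^T$, and let $\pi_t$ be the posterior of $X_t$ given $(U,Y)$. Summing (1) over the other coordinates shows that $\pi_t\in\Pi$.

The following lemma adapts the single-item converse of [3], [10] to batches. Its proof is in the appendix.

**Lemma 2.**

1. *The maximum of $\chi$ on $\Pi$ is $\chi^*=(v-1)^2/(vL^*)$. It is attained exactly at the points $\pi^z$ with $z\in\mathcal Z$.*
2. *Every mechanism satisfies $L(P_U,Q)\ge (v-1)^2/(v\bar\chi)$, where $\bar\chi=\frac1T\sum_t\mathbb E\chi(\pi_t)$.*

Consequently $L\ge L^*$ for every $T$, and independent SS reports attain equality. Batching therefore leaves the optimal PUT unchanged.

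## IV. Joint Resolution of Subset Selection

A **box** is a tensor $z_1\otimes\cdots\otimes z_T$ with every $z_t\in\mathcal Z$. We identify it with $z=(z_1,\dots,z_T)$.

**Definition 2.** A **weighted resolution class** is a set $\mathcal C$ of boxes, with weights $w_z>0$, such that

$$\sum_{z\in\mathcal C}w_z\,z_1\otimes\cdots\otimes z_T=(p\mathbf 1)^{\otimes T}. \tag{4}$$

Let $N_T=N_T(v,k)$ be the least size of such a class, with $N_0=1$.

Summing all entries of (4) gives $\sum_zw_z=1$. After rescaling, $N_T$ is the least number of boxes of which $\mathbf 1^{\otimes T}$ is a positive combination. Taking products gives $N_{T+T'}\le N_TN_{T'}$. The definition makes sense for all integers $v>k\ge1$, without reference to $\epsilon$.

**Remark 1.** A class with equal weights is a resolution class, in the sense of [1], of the product of $T$ complete designs. If it covers each point $\alpha$ times, then $|\mathcal C|k^T=\alpha v^T$, so $g^T$ divides $|\mathcal C|$. The product of $T$ Baranyai resolutions has classes of size $g^T$. Thus the cheapest ordinary resolution costs exactly $T\log g$ bits.

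With weights, a joint class can be smaller than every product of single-item classes.

**Example 1.** Let $v=5$ and $\epsilon<\frac12\ln6$, so that $k=2$. Blocks are edges of the complete graph on five points. A triangle and a disjoint edge can be weighted to cover the points evenly. Three edges that cover all points form a two-edge path and a disjoint edge, and these cannot be so weighted. Hence $N_1=4$.

Write $z_{ab}$ for the block $\{a,b\}$, and put $h=z_{34}+z_{35}+z_{45}$. Checking each row gives

$$\begin{aligned}\mathbf 1\otimes\mathbf 1={}&(z_{15}+z_{25})\otimes\tfrac12z_{12}+z_{12}\otimes\big(\tfrac12z_{13}+\tfrac12z_{23}+z_{45}\big)\\&+(z_{35}+z_{45})\otimes\tfrac14h+z_{34}\otimes\big(z_{12}+\tfrac14h\big).\end{aligned}$$

This uses $2+3+6+4=15$ boxes, whereas $N_1^2=16$ and $g^2=25$.

Weighted classes determine the minimum cost over all mechanisms.

**Theorem 3.** *We have $C_T=\log N_T$. This cost is attained by a mechanism from which the server obtains, for every input $x$, a sample distributed exactly as $\prod_t\tilde Q(\cdot|x_t)$.*

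*Proof.* Let $K=(e^\epsilon-1)I+\frac1k\mathbf 1\mathbf 1^\top$. This matrix is positive definite, and

$$Kz=\mathbf 1+(e^\epsilon-1)z\quad(z\in\mathcal Z),\qquad K(p\mathbf 1)=(1+(e^\epsilon-1)p)\mathbf 1. \tag{5}$$

For achievability, take a class $(\mathcal C,w)$ of size $N_T$. Let $U$ consist of $T$ independent uniform permutations of $\mathcal X$. Applying them to the $T$ factors gives another class $(\mathcal C^u,w^u)$. Set

$$Q(z|u,x)=w^u_z\prod_{t=1}^T\frac{1+(e^\epsilon-1)z_t(x_t)}{1+(e^\epsilon-1)p},\qquad z\in\mathcal C^u .$$

Applying $K^{\otimes T}$ to (4) shows that these probabilities sum to one. They satisfy (1), and the cost is $\log N_T$.

Put $w_z^u=0$ outside $\mathcal C^u$. The permutations act transitively on the boxes, so $\mathbb E\,w^U_z=\binom vk^{-T}$ for every $z$. By (3), the output has the stated distribution. The mechanism is PUT-optimal by Theorem 1.

For the converse, take any PUT-optimal mechanism. Lemma 2 gives $\bar\chi=\chi^*$. Fix $u$ and $y\in\mathcal Y_u$. Then, for each $t$, the posterior $\pi_t$ equals $\pi^{z_t}$ for some block $z_t$.

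Suppose $z_t(a)=1$ and $z_t(a')=0$. The inequalities (1) with $x_t=a$ and $x'_t=a'$ sum, over the other coordinates, to an equality. Hence each of them is an equality. (A similar tightness argument appears in [11, Lem. 1].) It follows that

$$Q(y|u,x)\Big/\prod_t(Kz_t)(x_t)$$

does not change when one coordinate of $x$ changes. It is therefore a positive constant $c_y$.

Write $z_{y,t}$ for the blocks associated with $y$. Summing over $y$ gives

$$\sum_{y\in\mathcal Y_u}c_y\,Kz_{y,1}\otimes\cdots\otimes Kz_{y,T}=\mathbf 1^{\otimes T}.$$

Applying $(K^{-1})^{\otimes T}$ and using (5), we obtain $|\mathcal Y_u|\ge N_T$ for every $u$. ∎

## V. Communication Cost of Exact Optimality

The following theorem is our main result.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for every $T\ge1$. If $k\mid v$, then $C_T=T\log(v/k)$. Otherwise $g\ge5$, and with $\Lambda=\log\log g$,*

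$$C_T\ge(T-1)\log\frac vk+\max\Big\{\log\frac vk,\ \Lambda-\log\Lambda\Big\}, \tag{6}$$

$$C_T\le T\log\Big(\frac vk+c\Big)+\Lambda+c(\log\Lambda)^2. \tag{7}$$

**Corollary 5.**

1. *The rate $R_{\rm ex}=\lim_{T\to\infty}C_T/T$ exists, and*
$$\log(v/k)\le R_{\rm ex}\le\log(v/k+c)\le\log(2e^\epsilon+2+c).$$
2. *Fix $\epsilon$, let $v$ grow so that $g\to\infty$, and let $T$ depend arbitrarily on $v$. Then $C_1\sim\log\log g$ and $C_T=\Theta(T+\log\log g)$. Moreover, $C_T/C_1\to1$ if and only if $T=o(\log\log g)$.*

*Proof.* The limit exists by subadditivity. The bounds follow from Theorem 4 and (2). The "only if" statement uses $C_T\ge C_1+T-1$, which follows from Lemma 6 below. ∎

We first prove the lower bound, then develop the interpolation step, and finally iterate that step to obtain (7).

### A. Lower bound

**Lemma 6.** *We have $N_T\ge(v/k)N_{T-1}$ for $T\ge1$, and $N_1\log N_1\ge\log g$.*

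*Proof.* Take a class of size $N_T$, and fix $a\in\mathcal X$. Restricting (4) to $x_T=a$ shows that at least $N_{T-1}$ boxes have $z_T(a)=1$. Summing over $a$ gives $kN_T\ge vN_{T-1}$.

Next let $m=N_1$, so that $m\ge v/k\ge2$. Write $\mathbf 1=\sum_{i=1}^m w_iz_i$ with $w_i>0$. The blocks $z_i$ are linearly independent, since otherwise we could move $w$ along a dependence until a weight vanished. Some $m$ coordinates therefore give an invertible binary matrix $A$ with $Aw=\mathbf 1$.

Let $\kappa=k/\gcd(v,k)$. Then $\sum_iw_i=v/k=g/\kappa$, and the last fraction is in lowest terms. By Cramer's rule, $\kappa$ divides $\det A$. Hadamard's inequality gives $\kappa\le m^{m/2}$. Hence $g=\kappa v/k\le m^{m/2+1}\le m^m$. ∎

### B. Interpolation with positive weights

The next lemma places all signed interpolation coefficients on derivatives. The product rule then moves these coefficients inside the tensor factors.

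**Lemma 7.** *Let $\phi_1,\dots,\phi_T:\mathbb R\to\mathbb R^v$ be polynomials of degree at most $s$, where $s\ge2$. Let $m=sT$ and $\tau_0\in[0,1]$. Then $\bigotimes_t\phi_t(\tau_0)$ is a convex combination of at most $2sT^2$ tensors of the form*

$$\phi_1(j)\otimes\cdots\otimes\big(\phi_t(j)+a\,\phi_t'(j)\big)\otimes\cdots\otimes\phi_T(j), \tag{8}$$

*where $j\in[0:m-1]$, $t\in[1:T]$, and $a$ is an integer with $|a|\le m^{m+2}$.*

*Proof.* The polynomial $F=\bigotimes_t\phi_t$ has degree at most $m$. Hence

$$F'(\tau)=\sum_{j=0}^{m-1}\ell_j(\tau)F'(j),$$

where $\ell_0,\dots,\ell_{m-1}$ are the Lagrange polynomials for the nodes $0,\dots,m-1$. Average the identity $F(\tau_0)=F(i)+\int_i^{\tau_0}F'$ over $i\in[0:m-1]$. This gives

$$F(\tau_0)=\frac1m\sum_{j=0}^{m-1}\big(F(j)+\gamma_jF'(j)\big),\qquad\gamma_j=\sum_{i=0}^{m-1}\int_i^{\tau_0}\ell_j(\tau)\,d\tau .$$

On $[0,m]$ we have $|\ell_j|\le m^{m-1}$, so $|\gamma_j|\le m^{m+1}$.

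By the product rule, $F(j)+\gamma_jF'(j)$ is the average over $t$ of the tensors (8) with $a=T\gamma_j$. The tensor (8) is affine in $a$. It is therefore a convex combination of its values at $\lfloor T\gamma_j\rfloor$ and $\lceil T\gamma_j\rceil$. There are at most $2mT$ terms in total. ∎

We measure the precision of a vector by the grids

$$\mathcal G_r=\Big\{f\in2^{-r}\mathbb Z^v:\ \sum_xf(x)=k\Big\}.$$

We will use the fact that a real vector with integer sum can be rounded to an integer vector with the same sum, with each entry moving by less than one.

**Lemma 8.** *Let $s\ge2$, $b\ge1$, and $1\le T\le s$ be integers, and let $f_1,\dots,f_T\in\mathcal G_{(s+2)b}$. Then $\bigotimes_tf_t$ is a convex combination of at most $2sT^2$ tensors $\bigotimes_th_t$, each satisfying*

$$h_t\in\mathcal G_{2b}\quad\text{and}\quad\|h_t-f_t\|_\infty\le2^{-b}s^{8s^2}\qquad\text{for all }t.$$

*Proof.* Start from the integer vector $2^{(s+2)b}f_t$. Divide it by $2^b$, round while preserving the sum, and record the remainder. Doing this $s$ times gives

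$$f_t=2^{-2b}\Big(d_{t,0}+\sum_{i=1}^s2^{-ib}d_{t,i}\Big)$$

with integer vectors $d_{t,i}$. The entries of $d_{t,0}$ sum to $2^{2b}k$. For $i\ge1$, the entries of $d_{t,i}$ sum to zero and $\|d_{t,i}\|_\infty<2^b$.

Define $\phi_t(\tau)=2^{-2b}\sum_{i=0}^s\tau^id_{t,i}$, so that $\phi_t(2^{-b})=f_t$. Apply Lemma 7 with $\tau_0=2^{-b}$. Since $j$ and $a$ are integers, every factor in (8) lies in $\mathcal G_{2b}$.

Let $m=sT$, so that $2\le s\le m\le s^2$. On $[0,m]$,

$$\|\phi_t'(\tau)\|_\infty\le2^{-b}s^2m^{s-1}\le2^{-b}m^{m+1}.$$

Each factor in (8) therefore differs from the corresponding $f_t$ by at most

$$(m+m^{m+2})\,2^{-b}m^{m+1}\le2^{-b}m^{4m}\le2^{-b}s^{8s^2}.\qquad∎$$

Lemma 8 shortens the binary expansions of all $T$ vectors by a factor of about $s/2$, at a price polynomial in $T$. Treating the vectors separately would give $(2s)^T$ terms.

### C. Upper bound

We first treat densities $p\in(1/3,1/2]$, for which small perturbations of $p\mathbf 1$ stay inside the unit cube. All implied constants in this subsection are absolute.

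**Proposition 9.** *Let $v,k$ be any positive integers with $2k\le v<3k$, and let $r\ge4+\log v$ be an integer. For every $T\ge1$,*

$$\log N_T(v,k)\le\log r+O\big(T+(\log\log r)^2\big).$$

*Proof.* We pass from $p\mathbf 1$ to the grid $\mathcal G_r$, then to a grid of constant precision, and then to blocks.

*Step 1: entering the grid.* By rounding, choose $f^0\in\mathcal G_4$ with $\|f^0-p\mathbf 1\|_\infty\le1/16$. Let $j=\lfloor\log v\rfloor$, and set

$$f^1=f^0+\frac v{2^j}(p\mathbf 1-f^0)=f^0+2^{-j}(k\mathbf 1-vf^0)\in\mathcal G_r .$$

Since $1\le v/2^j<2$, the vector $p\mathbf 1$ is a convex combination of $f^0$ and $f^1$, and $\|f^1-p\mathbf 1\|_\infty\le1/16$. Thus $(p\mathbf 1)^{\otimes T}$ is a convex combination of $2^T$ products. Their factors lie in $\mathcal G_r$ and are within $1/16$ of $p\mathbf 1$.

*Step 2: reducing the precision.* Put $r_0=r$, and define

$$s_i=\lceil r_i^{1/4}\rceil,\qquad b_i=\lceil r_i/s_i\rceil,\qquad r_{i+1}=2b_i\le4r_i/s_i .$$

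Here $b_i$ is of order $r_i^{3/4}$, whereas $8s_i^2\log s_i=O(r_i^{1/2}\log r_i)$. So there is an absolute integer $r_*\ge8$ such that $r_i>r_*$ implies

$$r_{i+1}\le\min\{r_i^{4/5},\,r_i/2\},\qquad2^{-b_i}s_i^{8s_i^2}\le1/r_i. \tag{9}$$

Let $J$ be the first index with $r_J\le r_*$. By (9), $J=O(\log\log r)$.

In round $i<J$, all current factors lie in $\mathcal G_{r_i}\subset\mathcal G_{(s_i+2)b_i}$. Split the $T$ coordinates into $\lceil T/s_i\rceil$ groups of size at most $\min\{T,s_i\}$. Apply Lemma 8 to every group in every current product, and multiply out. The new factors lie in $\mathcal G_{r_{i+1}}$, and each has moved by at most $1/r_i$. The logarithm of the number of products increases by at most

$$\Big\lceil\frac T{s_i}\Big\rceil\log\big(2s_i\min\{T,s_i\}^2\big)\le\log(2s_iT^2)+T\,\frac{\log(2s_i^3)}{s_i}. \tag{10}$$

Since $s_i\le4r_i/r_{i+1}$, telescoping gives $\sum_{i<J}\log s_i\le\log r+2J$. Also $\log(2s_i^3)/s_i=O(r_i^{-1/5})$. These terms have a bounded sum, because $r_i$ at least halves in each round. The sum of (10) over all rounds is therefore at most

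$$\log r+J(3+2\log T)+O(T)\le\log r+O(J^2+T).$$

The total movement of a factor is at most $\sum_{i<J}1/r_i\le2/r_*\le1/4$. Every final factor is thus within $5/16<1/3$ of $p\mathbf 1$. It consequently lies in $\mathcal G_{r_*}\cap[0,1]^v$.

*Step 3: passing to blocks.* Let $M=2^{r_*}$ and $f\in\mathcal G_{r_*}\cap[0,1]^v$. We use the wrap-around rule of [18]. Form a list of length $Mk$ in which each symbol $x$ occupies $Mf(x)\le M$ consecutive positions. Each residue class of positions modulo $M$ contains $k$ distinct symbols, and so defines a block. The average of these $M$ blocks is $f$.

Substituting such an average for every factor multiplies the number of terms by at most $2^{r_*T}$. We obtain $(p\mathbf 1)^{\otimes T}$ as a convex combination of the claimed number of boxes. ∎

*Proof of Theorem 4.* By Theorem 3, it suffices to bound $N_T$. Lemma 6 gives $N_T\ge(v/k)^T$. If $k\mid v$, a product of partitions attains this bound.

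Suppose that $k\nmid v$. Then $\kappa=k/\gcd(v,k)\ge2$, and $g\ge2\kappa$ is coprime to $\kappa$. So $g\ge5$ and $\Lambda>1$. If $\log N_1<\Lambda-\log\Lambda$, then $N_1\log N_1<2^\Lambda=\log g$, contradicting Lemma 6. Together with $N_T\ge(v/k)^{T-1}N_1$, this proves (6).

For (7), replacing every symbol by $\gcd(v,k)$ copies shows that $N_T(v,k)\le N_T(g,\kappa)$. Write $g=a\kappa+v'$, where $a\ge0$ is an integer and $2\kappa\le v'<3\kappa$. Apply Proposition 9 to $(v',\kappa)$ with $r=4+\lceil\log g\rceil$. Since $\log r\le\Lambda+2$, there is an absolute constant $c_1$ such that

$$N_j(v',\kappa)\le2^{c_1j}\,2^{\Lambda+c_1(\log\Lambda)^2}\qquad\text{for all }j\ge0 .$$

The all-ones vector of length $g$ is the sum of $a$ disjoint blocks and the indicator of the remaining $v'$ symbols. Expanding its $T$-th tensor power gives

$$N_T(g,\kappa)\le\sum_{j=0}^T\binom Tja^{T-j}N_j(v',\kappa)\le(a+2^{c_1})^T\,2^{\Lambda+c_1(\log\Lambda)^2}.$$

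Since $a\le v/k$, this proves (7) with $c=2^{c_1}$. ∎

## VI. Communication Cost with Vanishing Excess Loss

By Theorem 4, exact optimality needs at least $\log(v/k)$ bits per item, however long the batch is. We now show that an arbitrarily small excess loss lowers this rate.

Consider sequences of mechanisms, one for each $T$, whose losses tend to $L^*$. Let $R_{\rm as}$ be the infimum of $\limsup_TC(P_U,Q)/T$ over such sequences. The privacy constraint (1) must still hold exactly.

**Theorem 10.** *Let $q=ke^\epsilon/(ke^\epsilon+v-k)$. Then $R_{\rm as}=D(q\|p)$.*

**Remark 2.** At fixed $\epsilon$, as $v\to\infty$, we have $p\to1/(e^\epsilon+1)$ and $q\to1/2$. Hence

$$R_{\rm as}\to\log\cosh(\epsilon/2)<\tfrac12\log(e^\epsilon+1),$$

whereas $\liminf_v R_{\rm ex}\ge\log(e^\epsilon+1)$.

The number $D(q\|p)$ is the capacity of the SS channel, so Theorem 10 is a private counterpart of the reverse Shannon theorem [19]. We use a random codebook and a likelihood encoder, as in [8], [20]. We cap the likelihood so that its normalizing sum is almost constant over all inputs.

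*Proof.* For the converse, let $X$ be uniform. If $L\to L^*$, then $\bar\chi\to\chi^*$ by Lemma 2. Choose $t$ uniformly from $[1:T]$. By compactness of $\Pi$ and the first part of Lemma 2, the distance from $\pi_t$ to $\{\pi^z:z\in\mathcal Z\}$ tends to zero in probability.

Relative entropy from the uniform distribution is continuous on $\Pi$, and it equals $D(q\|p)$ at each of these points. Therefore $\frac1T\sum_tI(X_t;U,Y)\to D(q\|p)$. Since $U,X_1,\dots,X_T$ are independent,

$$C(P_U,Q)\ge H(Y|U)\ge I(X;U,Y)\ge\sum_tI(X_t;U,Y).$$

This proves the converse.

For achievability, fix $\epsilon'\in(0,\epsilon)$ and a small $\delta>0$. Put $M=1-p+pe^{\epsilon'}$ and $q'=pe^{\epsilon'}/M$. For a box $z$ and an input $x$, define

$$A(z,x)=\frac1T\sum_tz_t(x_t),\qquad\psi(z,x)=M^{-T}e^{\epsilon'T\min\{A(z,x),\,q'+\delta\}}.$$

Let $\psi_0$ equal $\psi$ when $|A-q'|\le\delta$, and zero otherwise. Then

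$$0\le\psi_0\le\psi\le B:=2^{T(D(q'\|p)+\epsilon'\delta\log e)}.$$

For a uniform random box, $TA$ has distribution $\mathrm{Bin}(T,p)$. The function $M^{-T}e^{\epsilon'TA}$ is the likelihood ratio of $\mathrm{Bin}(T,q')$ to this distribution. Hence $1\ge\mathbb E\psi\ge\mathbb E\psi_0\to1$, and these expectations do not depend on $x$.

Choose $\eta\in(0,1)$ with

$$\frac{1+\eta}{1-\eta}\le\min\Big\{e^{\epsilon-\epsilon'},\frac1{1-\delta}\Big\}.$$

Draw $m=\lceil T^2B\rceil$ independent uniform boxes $z_1,\dots,z_m$. For fixed $x$ and large $T$, the multiplicative Chernoff bound shows that

$$1-\eta\le\frac1m\sum_y\psi_0(z_y,x)\le\frac1m\sum_y\psi(z_y,x)\le1+\eta \tag{11}$$

fails with probability $e^{-\Omega_\eta(T^2)}$. There are $v^T$ inputs, so some codebook satisfies (11) for all of them. Fix this codebook, and set

$$Q_0(y|x)=\frac{\psi(z_y,x)}{\sum_{y'}\psi(z_{y'},x)}.$$

Changing one item changes the numerator by a factor of at most $e^{\epsilon'}$, and the denominator by a factor of at most $e^{\epsilon-\epsilon'}$. Thus (1) holds. By (11), $A(z_Y,x)\ge q'-\delta$ with probability at least $1-\delta$. Hence $\mathbb EA(z_Y,x)\ge q'-2\delta$ for every $x$.

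We now symmetrize. Let $U$ consist of independent uniform permutations $\rho$ of $[1:T]$ and $\sigma_1,\dots,\sigma_T$ of $\mathcal X$. The client applies $Q_0$ to $\tilde X$, where $\tilde X_{\rho(t)}=\sigma_t(x_t)$. The server forms the blocks $Z_t=z_{Y,\rho(t)}\circ\sigma_t$.

For every $x$, the vector $\tilde X$ is uniform and independent of $\rho$. Therefore

$$\Pr(Z_t(x_t)=1)=\mathbb EA(z_Y,\tilde X)=:\bar q\ge q'-2\delta,$$

and $\bar q$ depends on neither $t$ nor $x$. Given $(\rho,\tilde X,Y)$, the permutation $\sigma_t$ is uniform subject to its value at $x_t$. So $Z_t$ is uniform on $\mathcal Z$ subject to the value of $Z_t(x_t)$.

The channel from $x_t$ to $Z_t$ is thus SS with subset size $k$ and the parameter $\bar\epsilon$ defined by

$$\bar q=\frac{pe^{\bar\epsilon}}{1-p+pe^{\bar\epsilon}}.$$

Privacy gives $\bar\epsilon\le\epsilon$, and $\bar\epsilon>0$ when $\delta$ is small. By Theorem 1, the loss is at most $L_{\rm SS}(k,\bar\epsilon)$.

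Finally, let $\epsilon'\to\epsilon$ and $\delta\to0$ sufficiently slowly as $T\to\infty$. Then $\bar\epsilon\to\epsilon$, the loss tends to $L^*$, and $\frac1T\log m\to D(q\|p)$. ∎

## VII. Conclusion

We compared three costs per item for a long batch of private reports. Ordinary resolutions need exactly $\log(v/\gcd(v,k))$ bits. General PUT-optimal mechanisms need $\log(v/k+O(1))$ bits, because the cost caused by $k\nmid v$ and growing with $g$ is paid once for the whole batch. With vanishing excess loss, the minimum rate is exactly the capacity of the SS channel.

Our proof gives a very large constant $c$, so (7) is an asymptotic guarantee, although Example 1 shows a saving already for $v=5$ and $T=2$. We have not determined $R_{\rm ex}$ exactly when $k\nmid v$. In particular, it remains open whether $R_{\rm ex}=\log(v/k)$ always holds.

## Appendix

*Proof of Lemma 2.* For the first part, let $\pi\in\Pi$ have smallest entry $a$. Then $\pi\in[a,ae^\epsilon]^v$, so $\pi$ is a nonnegative combination of the vectors $\mathbf 1+(e^\epsilon-1)z$ with $z\in\{0,1\}^v$. These are the staircase patterns of [21]. After normalization, $\pi$ is a convex combination of the $\pi^z$. If $z$ has $j$ ones, then

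$$\chi(\pi^z)=\frac{j(v-j)(e^\epsilon-1)^2}{(je^\epsilon+v-j)^2}.$$

This is zero for $j\in\{0,v\}$, and it equals $(v-1)^2/(vL_{\rm SS}(j,\epsilon))$ otherwise. The claim follows from strict convexity of $\chi$ and uniqueness of $k$.

For the second part, restrict $P$ to product distributions with $P_t=\mathbf 1/v+\theta_t$ and $\theta_t\perp\mathbf 1$. Use orthonormal coordinates for $\theta=(\theta_1,\dots,\theta_T)$, whose dimension is $d=T(v-1)$. Let $\mathcal I(\theta)$ be the Fisher information matrix of one pair $(U,Y)$. The probability of each possible pair is a polynomial in $\theta$ that is positive near $0$. Hence $\mathcal I$ is continuous near $0$.

At $\theta=0$, the score for $\theta_t$ in a direction $h\perp\mathbf 1$ is $v\langle h,\pi_t\rangle$. Thus

$$\operatorname{tr}\mathcal I(0)=\sum_tv^2\,\mathbb E\|\pi_t-\mathbf 1/v\|_2^2=vT\bar\chi .$$

Let $\xi$ be a smooth prior density, compactly supported near $0$, with $J_\xi=\int\|\nabla\xi\|^2/\xi<\infty$. The multivariate van Trees inequality [22] states that every estimator based on $n$ samples satisfies

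$$\mathbb E_\xi\,\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{d^2}{n\,\mathbb E_\xi\operatorname{tr}\mathcal I(\theta)+J_\xi}.$$

Projecting an estimate of $P_t$ onto the hyperplane of vectors with sum one cannot increase its error. So this bound applies to all estimators of the marginals. Multiply it by $n/T$, let $n\to\infty$, and then shrink the support of $\xi$ to $0$. We obtain

$$L(P_U,Q)\ge\frac{d^2}{vT^2\bar\chi}=\frac{(v-1)^2}{v\bar\chi}.\qquad∎$$
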